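\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ud}{\mathrm d}

\title{A Short Analysis of Active Learning for Contextual Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a linear value function from noisy binary
feedback. Chen, Liu and Wang showed that tri-section search followed by
margin-based active learning reaches accuracy $\varepsilon$ with
$\widetilde O(d^3/\varepsilon^2)$ queries among $\widetilde O(d^3/\varepsilon^3)$
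contexts. We give a short proof of their theorem, with the same algorithm,
assumptions and bounds. We measure a classifier by its mean square on the true
decision boundary, and bound this quantity by reflecting points across the
boundary. This replaces the separate analyses of the angle and the intercept,
and the error outside the sampling band never has to be estimated. We also show
that, if the algorithm may be changed, a classical stochastic approximation
scheme needs only $O(d^2\log(e/\delta)/\varepsilon^2)$ queries and contexts for
confidence $1-\delta$.
\end{abstract}

\section{Introduction}

In contextual search, items arrive one at a time, each with an observed context
$x\in\mathbb R^d$ and a hidden value $v(x)+\xi$, where $v$ is an unknown affine
function and $\xi$ is noise. The decision-maker may skip the item, or may name a
level $b$ and learn whether the value reaches it. In a dosage trial, for
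instance, one learns only whether a dose was too high or too low, and treating
a volunteer costs far more than screening one. The aim is therefore to estimate
$v$ from few queries and a moderate number of arrivals.

\citet{CLW} proposed an algorithm with three stages. A tri-section search finds
two levels at which the labels are roughly balanced. Margin-based active
learning then fits a halfspace at each level, querying only in a shrinking band
around the current hyperplane. Finally, the distance between the two fitted
hyperplanes gives the scale of $v$.

Most of their analysis concerns the second stage. It is an induction on the
excess risk over the whole domain. In each epoch this risk is converted into a
bound on the angle, and then into a bound on the intercept, by integrating over
several planar regions. These bounds serve to dismiss the error outside the
band. Our proof of their main theorem (Theorem~\ref{thm:main} below) replaces
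all of this with two observations.
\begin{enumerate}
\item Let $z$ lie on the true hyperplane, and let $g$ be an affine function with
unit slope. Then $g$ has the same sign at the two points at distance $t<|g(z)|$
directly above and below $z$, so it misclassifies one of them. Hence a small
excess risk \emph{inside the band alone} forces $\E g(z)^2$ to be small, for $z$
uniform on a disc in the true hyperplane.
\item If $\E g(z)^2$ is small, then the next band, which is centered on
$\{g=0\}$, covers most of that disc by Chebyshev's inequality. This is all that
the first observation asks of a band, so the induction closes.
\end{enumerate}
The errors in direction and intercept are read off once, at the end, from the
formula for $\E g(z)^2$. The first stage also needs no geometry: one first moment
locates the balanced level and bounds the cost of finding it.

\subsection{Related work}

The algorithm and Theorem~\ref{thm:main} are due to \citet{CLW}, and theirs is
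the only earlier proof that we know. We keep its division into stages, its use
of the VC inequality in each epoch and its final reconstruction step. We assume
none of its lemmas. The textbook facts that we use are listed in the appendix.

Margin-based active learning goes back to \citet{BBZ}. Analyses with label
noise, such as those of \citet{BL} and \citet{WS}, keep each new classifier
close to the previous one and bound the errors inside and outside the band
separately. The algorithm considered here has no such constraint. For gradient
methods and homogeneous halfspaces, \citet{ZL} already use an average over the
band as a proxy for the distance to the target. The description of excess risk
by a quadratic integral over the true boundary appears, in asymptotic form, in
the study of the maximum score estimator by \citet{KP}. Lower bounds on risk
through the Paley--Zygmund inequality are familiar from the small-ball method
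\citep{Men}.

Proposition~\ref{prop:sa}, which is independent of Theorem~\ref{thm:main},
applies known tools to this model. Its update is the stochastic approximation of
\citet{RM} for a median, known also as the sign algorithm \citep{Ger} and as
online quantile regression \citep{SXZ}. Comparison bits are used as gradients in
contextual search by \citet{KLPS} and \citet{Sak}, who bound regret under other
noise models. Our recursion for the moment generating function follows the
approach of \citet{HLPR} and \citet{BJK}.

\subsection{Paper organization and notations}

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:algo} recalls the algorithm
and states the results, Sec.~\ref{sec:proof} proves them, and Sec.~\ref{sec:con}
concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of
$\mathbb R^d$ and $V_d$ for its volume, and we set $\sgn(0)=1$. Positive constants
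$c,C,c_1,C_1$, and those hidden in $O$, $\Omega$ and $\asymp$, depend only on the
constants in (A1)--(A3) and in Eq.~\eqref{eq:param}. Except in
Proposition~\ref{prop:sa}, $d$ is sufficiently large and $\varepsilon$ is
sufficiently small, as in \citet{CLW}. The two thresholds depend on the same
constants, and not on $d$, $\varepsilon$ or $\delta$.

\section{Problem Formulation and Assumptions}\label{sec:model}

Let $v(x)=\ip{x}{w^*}-\mu^*$ and $\alpha=\|w^*\|$. Each item has a context
$x\sim P_X$ and a noise term $\xi$, all drawn independently. A query at level $b$
returns $y=\sgn(v(x)+\xi-b)$. Given $\varepsilon,\delta\in(0,1)$, we seek an
estimate $\hat v$ that, with probability at least $1-\delta$, satisfies
\begin{equation}\label{eq:pac}
\sup_{x\in\mathbb B}|\hat v(x)-v(x)|\le\varepsilon .
\end{equation}
The number of queries is $n(\varepsilon,\delta)$. The number of contexts seen,
whether queried or skipped, is $m(\varepsilon,\delta)$. The assumptions are those
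of \citet{CLW}.
\begin{enumerate}
\item[(A1)] $\alpha\le B$ and $|\mu^*|\le B$.
\item[(A2)] $P_X$ is supported on $\mathbb B$, where its density lies between
$c_x/V_d$ and $C_x/V_d$.
\item[(A3)] The noise has median zero and a density $f_\xi$, with
$f_\xi\le C_\xi/\alpha$ on $\mathbb R$ and $f_\xi\ge c_\xi/\alpha$ on $[-2,2]$.
\end{enumerate}
Since $f_\xi$ integrates to one, we have $4c_\xi\le\alpha\le B$.

\section{Margin-based Active Learning with Tri-section Search}\label{sec:algo}

Algorithms~\ref{alg:meta}--\ref{alg:margin} restate the method of \citet{CLW}.
Its parameters are
\begin{equation}\label{eq:param}
\kappa_m\asymp1,\qquad
\kappa_n\asymp d+\ln\ln(1/\varepsilon)+\ln(1/\delta),\qquad
\kappa_\varepsilon\asymp 1/d,\qquad
\beta_0\asymp1/\sqrt d .
\end{equation}
The implicit constants are arbitrary, except that $\beta_0\ge K/\sqrt d$ for the
constant $K$ of Lemma~\ref{lem:tri} (see Remark~\ref{rem:beta}).

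\begin{algo}[Meta-algorithm]\label{alg:meta}
Set $\varepsilon_s=0.1/\sqrt{d-1}$, $\delta_s=\delta/3$ and
$\varepsilon_a=\kappa_\varepsilon\varepsilon^2/\ln^2(1/\varepsilon)$.
\begin{enumerate}
\item Obtain $\hat b_1<\hat b_2$ from Algorithm~\ref{alg:tri}.
\item For $j=1,2$, obtain $(\hat w_j,\hat\beta_j)$ from
Algorithm~\ref{alg:margin} at level $b=\hat b_j$.
\item Set $\hat\alpha=(\hat b_2-\hat b_1)/(\hat\beta_2-\hat\beta_1)$ and output
$\hat v(x)=\hat\alpha(\ip{x}{\hat w_1}-\hat\beta_1)+\hat b_1$.
\end{enumerate}
\end{algo}

\subsection{Tri-section search for balanced levels}\label{sec:tri}

\begin{algo}[Tri-section search]\label{alg:tri}
Start from $[\hat b_1,\hat b_2]=[-B,B]$. While
$\hat b_2-\hat b_1>\varepsilon_s$, run the following \emph{round}.
\begin{enumerate}
\item Let the \emph{probes} $\hat b_3<\hat b_4$ cut $[\hat b_1,\hat b_2]$ into
thirds. In each \emph{step}, query each probe on a fresh item.
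\item At the $\ell$th step of the round and the $i$th step overall, put
$\rho=\sqrt{\ln(8i^2/\delta_s)/(2\ell)}$. A probe gives the verdict \emph{up} if
its fraction of positive labels in this round is above $1/2+\rho$, and
\emph{down} if that fraction is below $1/2-\rho$.
\item End the round at the first step with a verdict. If some verdict is
\emph{up}, set $\hat b_1\gets\hat b_3$. Otherwise set $\hat b_2\gets\hat b_4$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:tri}
There is a constant $K$, depending only on the constants in (A1)--(A3), such that
with probability at least $1-\delta/2$, Algorithm~\ref{alg:tri} makes
$O(d\ln d\,\ln(d/\delta))$ queries and returns levels with
\[
\hat b_2-\hat b_1>2\varepsilon_s/3,\qquad
|\mu^*+\hat b_j|/\alpha\le K/\sqrt d\quad(j=1,2).
\]
\end{lemma}

\subsection{Margin-based active learning}\label{sec:margin}

Let $\mathcal G$ be the class of functions $g(x)=\ip xw-\beta$ with $\|w\|=1$ and
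$|\beta|\le\beta_0$.

\begin{algo}[Margin-based learning at level $b$]\label{alg:margin}
Let $\epsilon_k=2^{-k}\sqrt{\varepsilon_a}$, and let $k_0$ be the first $k$ with
$\epsilon_k\le\varepsilon_a$. For $k=0,\dots,k_0$, run the following
\emph{epoch}.
\begin{enumerate}
\item If $k=0$, set $S_0=\mathbb B$ and $n_0=\lceil\kappa_n/\epsilon_0^2\rceil$.
Otherwise set $m_k=\kappa_m\sqrt{\epsilon_k}$,
$S_k=\{x\in\mathbb B:|g_{k-1}(x)|\le m_k\}$ and
$n_k=\lceil\kappa_nd/\epsilon_k\rceil$.
\item Query at level $b$ the next $n_k$ contexts that fall in $S_k$, and skip the
others.
\item Let $g_k\in\mathcal G$ minimize the number of these samples with
$y\ne\sgn g(x)$.
\end{enumerate}
Return the coefficients $(\hat w,\hat\beta)$ of $g_{k_0}$.
\end{algo}

In this subsection we fix $b$ with $|\mu^*+b|/\alpha\le\beta_0$. The Bayes
classifier is then the sign of the function $g^*\in\mathcal G$ given by
\[
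g^*(x)=\ip x{\bar w}-\bar\beta,\qquad
\bar w=w^*/\alpha,\qquad \bar\beta=(\mu^*+b)/\alpha .
\]
The excess risk of $g$ on a set $S\subseteq\mathbb B$ is
\[
\Delta(g,S)=\Pr[x\in S,\ y\ne\sgn g(x)]-\Pr[x\in S,\ y\ne\sgn g^*(x)].
\]

\begin{definition}\label{def:acc}
Let $z$ be uniform on the $(d-1)$-dimensional disc in the hyperplane $\{g^*=0\}$
with center $\bar\beta\bar w$ and radius $r=\sqrt{1-4\beta_0^2}$. A function
$g=\ip\cdot w-\beta\in\mathcal G$ is \emph{$\tau$-accurate} if $\ip w{\bar w}>0$
and $\E g(z)^2\le\tau^2$.
\end{definition}

The next lemma is the core of the proof. It applies to every $g\in\mathcal G$,
however far $g$ is from the function that defines the band.

\begin{lemma}\label{lem:reflect}
Let $0<\tau\le\beta_0$. Let $S$ be either $\mathbb B$ or a band
$\{x\in\mathbb B:|h(x)|\le s\}$, where $s\ge7\tau$ and $h\in\mathcal G$ is
$\sqrt2\,\tau$-accurate. Then, for a constant $c_1>0$, every $g\in\mathcal G$ with
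$\Delta(g,S)<c_1\sqrt d\,\tau^2$ is $\tau$-accurate.
\end{lemma}

Applying it once per epoch gives the guarantee for the second stage.

\begin{lemma}\label{lem:margin}
Algorithm~\ref{alg:margin} makes $N=O(\kappa_nd/\varepsilon_a)$ queries. With
probability at least $1-\delta/4$, it sees $O(N/\sqrt{d\varepsilon_a})$ contexts
and its output satisfies
\[
\|\hat w-\bar w\|+\sqrt d\,|\hat\beta-\bar\beta|=O(d^{1/4}\sqrt{\varepsilon_a}).
\]
\end{lemma}

\subsection{Sample complexity of Algorithm~\ref{alg:meta}}

\begin{theorem}[{\citealp[Theorem 1]{CLW}}]\label{thm:main}
Assume (A1)--(A3), and run Algorithm~\ref{alg:meta} with the parameters in
Eq.~\eqref{eq:param}. For sufficiently large $d$ and sufficiently small
$\varepsilon$, with probability at least $1-\delta$, Eq.~\eqref{eq:pac} holds and
\begin{align*}
n(\varepsilon,\delta)&=O\left(\frac{d^3\log(d\log(d/\varepsilon)/\delta)\,\log^2(1/\varepsilon)}{\varepsilon^2}\right),\\
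m(\varepsilon,\delta)&=O\left(\frac{d^3\log(d\log(d/\varepsilon)/\delta)\,\log^3(1/\varepsilon)}{\varepsilon^3}\right).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:beta}
The condition $\beta_0\ge K/\sqrt d$ puts the target in $\mathcal G$.
\citet{CLW} need this too, and make it a hypothesis of their Lemma~3. Some such
condition is unavoidable: we always have
$|\hat\alpha|\ge\varepsilon_s/(3\beta_0)$, which exceeds $2B$ if
$\beta_0\sqrt d$ is too small.
\end{remark}

\begin{remark}
The induction in \citet[Sec.~4.2]{CLW} uses that $g_k$ has no excess risk
outside $S_k$, although the agreement of signs invoked for this is stated for
$g_{k-1}$. Lemma~\ref{lem:reflect} makes that step unnecessary.
\end{remark}

\subsection{A one-stage alternative}\label{sec:sa}

If one wants only the sample sizes in Theorem~\ref{thm:main}, and not this
particular algorithm, there is a shorter route still. Put
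\[
\varphi(x)=(\sqrt d\,x,-1),\qquad
\Theta=\{(w/\sqrt d,\mu):\|w\|\le B,\ |\mu|\le B\},\qquad
\lambda=\frac{2c_xc_\xi}{3B(1+2B)} .
\]
Start from $\theta_0=0$. Query the $t$th item at the predicted value
$\ip{\theta_{t-1}}{\varphi(x_t)}$, observe $y_t$, and let $\theta_t$ be the
Euclidean projection of $\theta_{t-1}+\frac{2}{\lambda t}y_t\varphi(x_t)$ onto
$\Theta$.

\begin{proposition}\label{prop:sa}
Assume (A1)--(A3). For all $d\ge1$ and $\varepsilon,\delta\in(0,1)$, let
$T=\lceil4(d+1)^2\ln(e/\delta)/(\lambda\varepsilon)^2\rceil$. Then
$\hat v=\ip{\theta_T}{\varphi(\cdot)}$ satisfies Eq.~\eqref{eq:pac} with
probability at least $1-\delta$, and
$n(\varepsilon,\delta)=m(\varepsilon,\delta)=T$.
\end{proposition}

\citet[Remark~3]{CLW} suggested that a learner who adapts the levels but never
skips would need about $\varepsilon^{-3}$ samples. Proposition~\ref{prop:sa}
shows that order $\varepsilon^{-2}$ suffices when the level may depend on the
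current context.

\section{Technical Proofs}\label{sec:proof}

Facts (F1)--(F4) are stated in the appendix.

\subsection{Proof of results in Sec.~\ref{sec:tri}}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Let $p(b)=\Pr[v(x)+\xi\ge b]$. By (A2) and (F1),
$\E|\ip x{w^*}|\le C_x\alpha/\sqrt d$. Hence (A3) gives
$|p(-\mu^*)-1/2|\le C_xC_\xi/\sqrt d$. By Markov's inequality, the density of
$v(x)+\xi$ at any $b$ with $|b+\mu^*|\le1$ is
\[
\E f_\xi(b+\mu^*-\ip x{w^*})\ge\frac{c_\xi}{B}\Pr[|\ip x{w^*}|\le1]\ge\frac{c_\xi}{2B}.
\]
So $p(b^*)=1/2$ for a unique $b^*$, and $|b^*+\mu^*|=O(1/\sqrt d)$. Moreover,
$|p(b)-1/2|\ge\gamma:=c_\xi\varepsilon_s/(12B)$ whenever
$|b-b^*|\ge\varepsilon_s/6$.

\emph{Number of queries.} Each round multiplies the length of the interval by
$2/3$. Thus there are $R=O(\ln d)$ rounds, and the final length lies in
$(2\varepsilon_s/3,\varepsilon_s]$. The two probes of a round are more than
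$\varepsilon_s/3$ apart, so one of them has $|p-1/2|\ge\gamma$. Take
$J=\lceil Cd\ln(d/\delta)\rceil$ with $C$ large. If no earlier round took more
than $J$ steps, then $\rho<\gamma/2$ at step $J$ of the current round. By (F4),
this round then takes more than $J$ steps with probability at most
$e^{-J\gamma^2/2}\le\delta/(6R)$. Hence there are at most $2RJ$ queries, except
with probability $\delta/6$.

\emph{Correctness.} Call a verdict wrong if it is \emph{up} at a probe with
$p<1/2$, or \emph{down} at a probe with $p>1/2$. Condition on the past at the
start of a round, and on this round reaching overall step $i$. The two probes
have independent labels. For either probe, the second condition therefore
amounts to the event $E$ that it has given no verdict earlier in the round. If
$p<1/2$, the likelihood ratio of its labels against fair coins decreases with the
number of positive labels. This and (F4) give
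\[
\Pr\nolimits_p[\text{up at step }i\mid E]
\le\Pr\nolimits_{1/2}[\text{up at step }i\mid E]
\le\frac{\delta_s/(8i^2)}{1-\sum_{i'\ge1}\delta_s/(4i'^2)}
\le\frac{\delta_s}{4i^2}.
\]
The case $p>1/2$ is symmetric. Step $i$ belongs to at most one round, so summing
over $i$ and the two probes bounds the probability of any wrong verdict by
$\delta_s=\delta/3$.

If no verdict is wrong, then \emph{up} implies $b^*\ge\hat b_3$ and \emph{down}
implies $b^*\le\hat b_4$. The point of $[-B,B]$ nearest to $b^*$ then never
leaves $[\hat b_1,\hat b_2]$. As $-\mu^*\in[-B,B]$, we obtain
$|\hat b_j+\mu^*|\le\varepsilon_s+|b^*+\mu^*|=O(1/\sqrt d)$. Dividing by
$\alpha\ge4c_\xi$ finishes the proof.
\end{proof}

\subsection{Proof of results in Sec.~\ref{sec:margin}}

Let $z$ and $r$ be as in Definition~\ref{def:acc}. The points $z+t\bar w$ with
$|t|\le\beta_0$ fill a cylinder inside $\mathbb B$. Its base has volume
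$r^{d-1}V_{d-1}=\Omega(\sqrt d\,V_d)$, by (F1) and $\beta_0=O(1/\sqrt d)$. So (A2)
gives, for every measurable $\psi\ge0$,
\begin{equation}\label{eq:cyl}
\E\psi(x)\ge c\sqrt d\;\E\int_{-\beta_0}^{\beta_0}\psi(z+t\bar w)\,\ud t .
\end{equation}
The same cylinder can be built around any $g\in\mathcal G$, and no hyperplane
section of $\mathbb B$ has volume above $V_{d-1}$. Hence
\begin{equation}\label{eq:band}
c\sqrt d\,\min\{s,\beta_0\}\le\Pr[|g(x)|\le s]\le C\sqrt d\,s
\qquad(g\in\mathcal G,\ s>0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Since $y=\sgn(\alpha g^*(x)+\xi)$ and $\xi$ has median zero,
\begin{equation}\label{eq:excess}
\Delta(g,S)=\E\Big[\,\big|\E[y\mid x]\big|\;\mathbf 1\{x\in S,\ \sgn g(x)\ne\sgn g^*(x)\}\Big].
\end{equation}
At $x=z+t\bar w$ with $|t|\le\beta_0$ we have $g^*(x)=t$. As $\alpha\beta_0\le2$,
(A3) gives $|\E[y\mid x]|\ge2c_\xi|t|$ there.

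Suppose that $g=\ip\cdot w-\beta$ is not $\tau$-accurate. Call $z$ \emph{bad} if
$\ip w{\bar w}\le0$ or $|g(z)|\ge\tau/2$. Because
$g(z\pm t\bar w)=g(z)\pm t\ip w{\bar w}$, the inequalities
\[
g(z-t\bar w)<0\le g(z+t\bar w)
\]
cannot both hold when $z$ is bad and $0<t<\tau/2$. So $g$ and $g^*$ differ in sign
at one of these two points.

If $\ip w{\bar w}\le0$, every $z$ is bad. Otherwise $\E g(z)^2>\tau^2$, while
$\E g(z)^4\le3(\E g(z)^2)^2$ by (F1). In both cases $z$ is bad with probability at
least $3/16$, by (F2).

If $S$ is a band, it contains the segment $\{z+t\bar w:|t|\le\tau\}$ unless
$|h(z)|>6\tau$. By Chebyshev's inequality, this exception has probability at most
$2/36<1/16$. If $S=\mathbb B$, there is no exception. Thus, with probability at
least $1/8$, the point $z$ is bad and its segment lies in $S$.
Eqs.~\eqref{eq:cyl} and \eqref{eq:excess} now give
\[
\Delta(g,S)\ge c\sqrt d\cdot\frac18\int_0^{\tau/2}2c_\xi t\,\ud t=:c_1\sqrt d\,\tau^2 .\qedhere
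\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Given the past, the samples of epoch $k$ are i.i.d.\ from the law of $(x,y)$
conditioned on $x\in S_k$, and $g_k$ makes no more mistakes on them than $g^*$.
Apply (F3) with $\delta'=\delta/(8(k_0+1))$. Since $k_0=O(\ln(d/\varepsilon))$, we
have $d+\ln(1/\delta')=O(\kappa_n)$. So with probability at least $1-\delta/8$,
\[
\Delta(g_k,S_k)\le C\,P_X(S_k)\sqrt{\kappa_n/n_k}\le C_1\epsilon_k
\qquad(0\le k\le k_0),
\]
where for $k\ge1$ we used $P_X(S_k)=O(\sqrt{d\epsilon_k})$ from
Eq.~\eqref{eq:band}.

Define $\tau_k>0$ by $c_1\sqrt d\,\tau_k^2=2C_1\epsilon_k$. Then
\[
\tau_{k-1}=\sqrt2\,\tau_k,\qquad
\tau_k/m_k=O(d^{-1/4})\le1/7,\qquad
\tau_k^2/\beta_0^2=O(\sqrt{d\varepsilon_a})=O(\varepsilon)\le1 .
\]
By Lemma~\ref{lem:reflect} and induction, starting from $S_0=\mathbb B$, each
$g_k$ is $\tau_k$-accurate.

Put $\tau=\tau_{k_0}=O(d^{-1/4}\sqrt{\varepsilon_a})$ and
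$a=\ip{\hat w}{\bar w}\in(0,1]$. By (F1),
\[
\tau^2\ge\E g_{k_0}(z)^2=(a\bar\beta-\hat\beta)^2+\frac{r^2(1-a^2)}{d+1}.
\]
Hence $\|\hat w-\bar w\|^2=2(1-a)\le2(1-a^2)=O(d\tau^2)$ and
$|\hat\beta-\bar\beta|\le\tau+\beta_0\|\hat w-\bar w\|=O(\tau)$. This is the
claimed error bound.

Finally, $\epsilon_{k_0}>\varepsilon_a/2$, so a geometric sum gives
$N=\sum_kn_k=O(\kappa_nd/\varepsilon_a)$. By Eq.~\eqref{eq:band}, each arriving
context is queried with conditional probability at least some
$q=\Omega(\sqrt{d\varepsilon_a})$. By (F4), the probability that more than
$\lceil2N/q\rceil$ contexts are needed is at most
\[
\Pr[\mathrm{Bin}(\lceil2N/q\rceil,q)<N]\le e^{-N/4}\le\delta/8,
\]
where the last step uses $N\ge\kappa_n/\varepsilon_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On the event of Lemma~\ref{lem:tri}, both intercepts
$\bar\beta_j=(\mu^*+\hat b_j)/\alpha$ lie in $[-\beta_0,\beta_0]$, so
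Lemma~\ref{lem:margin} applies at both levels. All three conclusions hold together
with probability at least $1-\delta$. Put
$\zeta=d^{1/4}\sqrt{\varepsilon_a}=O(\varepsilon d^{-1/4}/\ln(1/\varepsilon))$.
Since $\alpha(\bar\beta_2-\bar\beta_1)=\hat b_2-\hat b_1=\Omega(1/\sqrt d)$ and
$|\hat\beta_j-\bar\beta_j|=O(\zeta/\sqrt d)$,
\[
\frac\alpha{\hat\alpha}=\frac{\alpha(\hat\beta_2-\hat\beta_1)}{\hat b_2-\hat b_1}=1+O(\zeta).
\]
We have $v(x)=\alpha(\ip x{\bar w}-\bar\beta_1)+\hat b_1$. Therefore, for all
$x\in\mathbb B$,
\[
|\hat v(x)-v(x)|\le|\hat\alpha-\alpha|(1+\beta_0)
+\alpha\big(\|\hat w_1-\bar w\|+|\hat\beta_1-\bar\beta_1|\big)=O(\zeta)\le\varepsilon .
\]

Let $L=\ln(d\ln(d/\varepsilon)/\delta)$, so that $\kappa_n=O(dL)$. The two calls to
Algorithm~\ref{alg:margin} make
$O(\kappa_nd/\varepsilon_a)=O(d^3L\ln^2(1/\varepsilon)/\varepsilon^2)$ queries. The
number of contexts they see is larger by a factor
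$O(1/\sqrt{d\varepsilon_a})=O(\ln(1/\varepsilon)/\varepsilon)$.
Algorithm~\ref{alg:tri} adds only $O(dL\ln d)$ to each count. \qed

\subsection{Proof of Proposition~\ref{prop:sa}}

Let $\theta^*=(w^*/\sqrt d,\mu^*)\in\Theta$, so that
$v=\ip{\theta^*}{\varphi(\cdot)}$. Put $X_t=\|\theta_t-\theta^*\|^2$ and
$s_t=\ip{\theta^*-\theta_{t-1}}{\varphi(x_t)}$, and let $\E_t$ denote expectation
given the first $t-1$ items. Then $y_t=\sgn(s_t+\xi_t)$ and $|s_t|\le4B$. By (A3),
followed by (A2) and (F1),
\[
\E_t[y_ts_t]\ge\frac{2c_\xi}{B}\,\E_t\big[|s_t|\min\{|s_t|,2\}\big]
\ge\frac{2c_\xi}{B(1+2B)}\,\E_ts_t^2\ge\lambda X_{t-1}.
\]
Let $\nu=\lambda^2/(4(d+1))$. Projection onto $\Theta$ does not increase the
distance to $\theta^*$, and $\|\varphi\|^2\le d+1$. Expanding the square gives
\[
\nu tX_t\le\nu tX_{t-1}-(4\nu/\lambda)\,y_ts_t+1/t .
\]
Since $s_t^2\le(d+1)X_{t-1}$, Hoeffding's lemma in (F4) yields
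\[
\E_te^{\nu tX_t}\le\exp\big(\nu tX_{t-1}-4\nu X_{t-1}+2\nu X_{t-1}+1/t\big)
=\exp\big(\nu(t-2)X_{t-1}+1/t\big).
\]
Thus $M_t:=\E e^{\nu tX_t}\le e$ for $t=1,2$. For $t\ge3$, Jensen's inequality and
induction give $M_t\le M_{t-1}^{(t-2)/(t-1)}e^{1/t}\le e$. By Markov's inequality,
with probability at least $1-\delta$,
\[
\sup_{x\in\mathbb B}|\hat v(x)-v(x)|^2\le(d+1)X_T\le\frac{(d+1)\ln(e/\delta)}{\nu T}\le\varepsilon^2,
\]
which is Eq.~\eqref{eq:pac}. \qed

\section{Conclusions}\label{sec:con}

We have proved the sample complexity theorem of \citet{CLW} by following one
quantity, the mean square of the current classifier on the true boundary.
Lemma~\ref{lem:reflect} uses the context distribution only through
Eq.~\eqref{eq:cyl} and a fourth-moment bound. A natural next step is to look for
versions of these two properties for broader families, such as log-concave
distributions.

\appendix
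\section{Some standard facts}

\begin{enumerate}
\item[(F1)] \emph{The uniform distribution on a ball.} We have
$V_{d-1}/V_d\asymp\sqrt d$. A coordinate $U$ of a uniform point in the unit ball
of $\mathbb R^k$ is symmetric, with $\E U^2=1/(k+2)$ and
$\E U^4=3/((k+2)(k+4))\le3(\E U^2)^2$. An affine function of a uniform point in
any $k$-dimensional ball is distributed as $Y=a+bU$ for some $a,b$. Therefore
\[
\E Y^2=a^2+b^2\E U^2,\qquad
\E Y^4=a^4+6a^2b^2\E U^2+b^4\E U^4\le3(\E Y^2)^2 .
\]
\item[(F2)] \emph{The Paley--Zygmund inequality.} If $0<\E Y^4<\infty$, then
$\Pr[Y^2\ge\E Y^2/4]\ge\frac9{16}(\E Y^2)^2/\E Y^4$.
\item[(F3)] \emph{The VC inequality} \citep[Theorems~3.2 and~3.4]{BBL}. Draw $n$
i.i.d.\ samples from any law on $\mathbb R^d\times\{\pm1\}$. With probability at
least $1-\delta'$, the empirical and true error rates of every affine halfspace
differ by at most $C\sqrt{(d+\ln(1/\delta'))/n}$, where $C$ is universal.
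\item[(F4)] \emph{The Hoeffding and Chernoff bounds.} If $|Y|\le a$, then
$\E e^{u(Y-\E Y)}\le e^{u^2a^2/2}$ for all real $u$. If $W\sim\mathrm{Bin}(n,p)$
and $u>0$, then each of $\Pr[W/n\ge p+u]$ and $\Pr[W/n\le p-u]$ is at most
$e^{-2nu^2}$, and $\Pr[W\le np/2]\le e^{-np/8}$.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem[Bajovi\'c et~al.(2022)]{BJK}
Bajovi\'c, D., D. Jakoveti\'c, S. Kar. 2022. Large deviations rates for
stochastic gradient descent with strongly convex functions. arXiv:2211.00969.

\bibitem[Balcan et~al.(2007)]{BBZ}
Balcan, M.-F., A. Broder, T. Zhang. 2007. Margin based active learning.
\emph{Conference on Learning Theory}.

\bibitem[Balcan and Long(2013)]{BL}
Balcan, M.-F., P. M. Long. 2013. Active and passive learning of linear separators
under log-concave distributions. \emph{Conference on Learning Theory}.

\bibitem[Boucheron et~al.(2005)]{BBL}
Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of
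some recent advances. \emph{ESAIM: Probability and Statistics} \textbf{9} 323--375.

\bibitem[Chen et~al.(2023)]{CLW}
Chen, X., Q. Liu, Y. Wang. 2023. Active learning for contextual search with binary
feedback. \emph{Management Science} \textbf{69}(4) 2165--2181. arXiv:2110.01072.

\bibitem[Gersho(1984)]{Ger}
Gersho, A. 1984. Adaptive filtering with binary reinforcement.
\emph{IEEE Transactions on Information Theory} \textbf{30}(2) 191--199.

\bibitem[Harvey et~al.(2019)]{HLPR}
Harvey, N. J. A., C. Liaw, Y. Plan, S. Randhawa. 2019. Tight analyses for
non-smooth stochastic gradient descent. \emph{Conference on Learning Theory}.

\bibitem[Kim and Pollard(1990)]{KP}
Kim, J., D. Pollard. 1990. Cube root asymptotics.
\emph{The Annals of Statistics} \textbf{18}(1) 191--219.

\bibitem[Krishnamurthy et~al.(2021)]{KLPS}
Krishnamurthy, A., T. Lykouris, C. Podimata, R. Schapire. 2021. Contextual search
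in the presence of irrational agents. \emph{Symposium on Theory of Computing}.

\bibitem[Mendelson(2015)]{Men}
Mendelson, S. 2015. Learning without concentration.
\emph{Journal of the ACM} \textbf{62}(3).

\bibitem[Robbins and Monro(1951)]{RM}
Robbins, H., S. Monro. 1951. A stochastic approximation method.
\emph{The Annals of Mathematical Statistics} \textbf{22}(3) 400--407.

\bibitem[Sakaue(2026)]{Sak}
Sakaue, S. 2026. Minimax-optimal small-loss regret in online convex optimization
and applications to contextual search and online inverse optimization.
arXiv:2611.27572.

\bibitem[Shen et~al.(2024)]{SXZ}
Shen, Y., D. Xia, W.-X. Zhou. 2024. Online quantile regression. arXiv:2402.04602.

\bibitem[Wang and Singh(2016)]{WS}
Wang, Y., A. Singh. 2016. Noise-adaptive margin-based active learning and lower
bounds under Tsybakov noise condition.
\emph{AAAI Conference on Artificial Intelligence}.

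\bibitem[Zhang and Li(2021)]{ZL}
Zhang, C., Y. Li. 2021. Improved algorithms for efficient active learning
halfspaces with Massart and Tsybakov noise. \emph{Conference on Learning Theory}.

\end{thebibliography}
\end{document}
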